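# Robust and Efficient Binary-Choice Regression at Every Local Optimum of a Trimmed Likelihood

Claude

*Autonomous unpublished manuscript*

Leverage points can drive the maximum likelihood estimator (MLE) of a logit or probit model to zero. Trimmed criteria are designed to resist them, but are not convex, and their guarantees concern a global optimum. We introduce a smooth likelihood criterion whose trimming depends on five linear projections of the regressors, estimated jointly with the coefficients. Suppose that the clean design has suitably scaled second moments and satisfies an overlap condition, and that a small fraction $\varepsilon$ of the data is replaced arbitrarily. With $p$ regressors and $p/n$ small, *every* local optimum is then, with high probability, within $O(\sqrt\varepsilon+\sqrt{p/n})$ of the true parameter. On clean i.i.d. data with $p$ fixed, the only stationary point is the MLE, with probability tending to one. A retrimming step removes the contamination term if the outliers have a sufficiently large true index. For logit with a known design distribution, bounded fifth moments, and a known bound on the number of added outliers, a modified criterion has the minimax error $O(\varepsilon+\sqrt{p/n})$ at every local optimum. Finally, we find the number of projections needed for the bias of all local optima to vanish with $\varepsilon$. For Gaussian regressors and radial trimming that is inactive on clean data, it is exactly four for logit and five for probit.

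*JEL classification:* C13, C25, C61

*Keywords:* asymptotic efficiency, binary-choice regression, leverage points, local optima, superharmonic functions, trimming

## 1. INTRODUCTION

Logit and probit specify the probability of a binary outcome as $F(x^\top\beta)$ for a known link $F$. Their log-likelihood is concave, so the MLE is easy to compute, and it is efficient when the model holds. However, $2p$ remote observations suffice to push the logit MLE arbitrarily close to zero (Croux et al. 2002). We ask whether a likelihood criterion can resist such observations while keeping both advantages of the MLE: efficiency, and the fact that any local optimum can be trusted.

One classical remedy bounds the loss (Bianco and Yohai 1996) or weights observations by a robust distance of the regressors (Carroll and Pederson 1993; Gervini 2005). The former gives up convexity, and the latter requires a separate robust estimate of scatter. Another remedy is trimming. Čížek (2007) stressed that trimming in binary regression should not depend on the response, since it otherwise separates the data. He also argued that it should be determined within the fit and should disappear when it is not needed. We adopt these three principles. His estimator is the global optimum of a discontinuous criterion, and so leaves our question open.

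In high dimensions, tractable methods remove outliers until a second-moment matrix is bounded, an idea found in Klivans et al. (2009). Such filters give errors of order $\sqrt\varepsilon$ in logistic and single-index regression (Diakonikolas et al. 2019; Das et al. 2026; see also Prasad et al. 2020). Awasthi et al. (2022) obtain $\varepsilon\ln(1/\varepsilon)$ for sub-Gaussian designs with known covariance by filtering before trimming the likelihood. These are guarantees for particular algorithms. Guarantees for all stationary points are known for regression without adversarial leverage points (Mei et al. 2018), and for mean estimation by optimization over $n$ observation weights (Cheng et al. 2020; Zhu et al. 2022; see also Oliveira et al. 2026). Zhu et al. (2022) show that their analogous formulation of linear regression has arbitrarily bad stationary points.

We construct an unconstrained criterion in $6p$ parameters whose local optima are all robust, with constants independent of $p$ (Theorem 1). It needs no preliminary filter, no starting estimate, and no knowledge of $\varepsilon$, and it returns the MLE itself on clean data (Theorem 2). Two refinements improve on the rate $\sqrt\varepsilon$ under stronger assumptions (Theorems 3 and 4). Within the class of radial trimming rules, we also show that the number of projections cannot be reduced: with three, arbitrarily little contamination creates a local optimum at zero, and four are enough for logit but not for probit (Theorem 5). The positive results require a known bound on the second moments of the clean regressors, an overlap condition, and $\varepsilon$ below a constant.

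Section 2 defines the estimator and Section 3 states its properties. Section 4 treats the number of projections. Auxiliary results and proofs are in Appendices A and B.

## 2. BINARY-CHOICE MODEL AND TRIMMED ESTIMATION

The model for $y\in\{0,1\}$ given $x\in\mathbb R^p$ is
$$P(y=1\mid x)=F(x^\top\beta_0),\tag{1}$$
where $F$ is a symmetric distribution function. We use the negative log-likelihood increased by one,
$$\ell(y,t)=1-y\ln F(t)-(1-y)\ln\{1-F(t)\}\ge1,$$
and put $L=\ell(y,0)=1+\ln2<2$. Primes on $\ell$ denote derivatives in $t$, and $P_n$ denotes the sample average. For matrix parameters, $\|\cdot\|$ is the Frobenius norm. Throughout, $u$ is a unit vector.

### 2.1. Symmetric trimming

A symmetrically trimmed criterion has the form $P_n[w(x)\ell(y,x^\top\beta)]$, with a weight that does not involve $y$. For any fixed $w$, the score has mean zero at $\beta_0$ under (1), so no bias correction is needed. Čížek (2007) takes $w$ to be the indicator that $|x^\top\beta|$ is below a sample quantile. His weight thus depends on one projection of $x$. We allow several, and estimate them.

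### 2.2. Maximum projection-trimmed likelihood

For $V\in\mathbb R^{p\times k}$, define
$$Q(\beta,V)=P_n\big[h(V^\top x)\,\ell(y,x^\top\beta)\big]+\lambda\|V\|^2,\qquad h(z)=\frac1{1+\|z\|^2}.\tag{2}$$
Unless stated otherwise, $k=5$ and $\lambda=2$. A *maximum projection-trimmed likelihood estimator* (MPTLE) is the $\beta$-component of any local minimum of $Q$. At $V=0$ nothing is trimmed, and the penalty is the price of trimming.

Numerical methods find only approximate optima. We therefore call $(\beta,V)$ *$\tau$-stable* if
$$\|V\|\le1,\qquad\|\nabla_\beta Q\|\le\tau,\qquad\nabla^2_{VV}Q\succeq-I.$$

The weight is chosen for its Laplacian in $\mathbb R^k$,
$$-\Delta h=(2k-8)h^2+8h^3.\tag{3}$$
For $k=5$ this is at least $2h^2$. Averaged over the columns of $V$, every observation then contributes negative curvature, wherever it lies. Outliers with a large pull on $\beta$ necessarily make the point unstable in $V$.

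**Lemma 1** *Let $\ell$ be convex and twice continuously differentiable in $t$, and let the data be arbitrary.*

*(a) For any $k$ and $\lambda>0$, every stationary point of $Q$ satisfies*
$$\lambda\|V\|^2=P_n[h(1-h)\ell]\le P_n[h\ell]\le L.$$
*In particular, for $\lambda=2$ every local minimum is $0$-stable.*

*(b) For $k=5$ and $\lambda=2$, every $\tau$-stable point satisfies $P_n[h^2\ell\,(x^\top u)^2]\le13$ for all $u$.*

Part (b) is the kind of bound that a filter enforces; here it is an optimality condition. Since $Q$ depends on $V$ through $VV^\top$, it is a low-rank factorization in the sense of Burer and Monteiro (2003). Averaging the Hessian over the columns of a factor is a familiar device in that literature (e.g., Mei et al. 2017).

## 3. PROPERTIES OF MPTLE

We work conditionally on the clean regressors, which may therefore be dependent or discrete and may include an intercept.

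**Assumptions**

1. The distribution function $F:\mathbb R\to(0,1)$ is twice continuously differentiable, $F(-t)=1-F(t)$, and $0<(-\ln F)''\le1$.
2. The clean sample consists of $n_0\le n$ fixed vectors $x_i^\circ$ with independent responses $y_i^\circ$ following (1). The observed sample has size $n$ and contains at least $(1-\varepsilon)n$ clean observations. The deletions and the remaining observations, called outliers, may depend arbitrarily on the clean sample.
3. We have $n^{-1}\sum_ix_i^\circ x_i^{\circ\top}\preceq2I$. For some $\alpha\in(0,1]$ and every $u$, at least $\alpha n$ clean vectors satisfy $|x^\top\beta_0|\le1/\alpha$ and $|x^\top u|\ge\alpha$.

Assumption 1 covers logit and probit. Assumption 3 fixes the scale of the regressors and requires variation in every direction in the region where both responses are likely. For standard Gaussian regressors, it holds with high probability once $n/p$ is large, with $\alpha$ depending only on $\|\beta_0\|$.

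For $\delta\in(0,1)$, let
$$\rho=\sqrt{\{p+\ln(1/\delta)\}/n}.$$

### 3.1. Robustness of all local optima

**Theorem 1** *Under Assumptions 1–3, there are constants $c,C>0$, depending only on $\alpha$ and $F$, such that the following holds with probability at least $1-\delta$ if $\sqrt\varepsilon+\rho+\tau\le c$. For every contamination allowed by Assumption 2, $Q$ attains its minimum, and every $\tau$-stable point satisfies*
$$\|\beta-\beta_0\|\le C(\sqrt\varepsilon+\rho+\tau).$$
*In particular, every local minimum satisfies this bound with $\tau=0$.*

Neither the parameter space nor the outliers are bounded. The theorem also makes computation simple. First replace by zero each $x_i$ with $\|x_i\|^2>2n$; by Assumption 3, this affects only outliers. Then start from $(0,0)$ and repeat the following step.

- If $\|\nabla_\beta Q\|>\tau$, subtract $\nabla_\beta Q/(2n)$ from $\beta$.
- Otherwise, if $\nabla^2_{VV}Q$ has an eigenvalue below $-1$ with unit eigenvector $W$, move to the better of $V\pm W/(20n)$.
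- Otherwise, stop.

**Proposition 1** *Under Assumption 1 and for $\tau>0$, this procedure stops at a $\tau$-stable point after $O(n^2+n/\tau^2)$ steps.*

### 3.2. Asymptotic distribution

Without contamination, the trimming switches off completely.

**Theorem 2** *Let Assumption 1 hold, let $p$ be fixed, and let the data be i.i.d. from (1) with $0\prec E(xx^\top)\preceq I$. With probability tending to one, $(\hat\beta^{(MLE)},0)$ is the only stationary point of $Q$. Hence MPTLE has the same asymptotic distribution as the MLE.*

### 3.3. Reducing the contamination bias

The simulations of Čížek (2007) suggest that misclassified observations far from the decision boundary can be neutralized entirely. We prove a result of this kind in arbitrary dimension. Starting from a $\tau$-stable point $(\beta^{(0)},V)$, keep $V$ fixed and trim also on the fitted index:
$$\beta^{(j+1)}=\beta^{(j)}-\gamma P_n\big[h(V^\top x)^2\,I(|x^\top\beta^{(j)}|\le q)\,\ell'(y,x^\top\beta^{(j)})\,x\big].\tag{4}$$

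**Theorem 3** *Let Assumptions 1–3 hold and fix $q\ge4/\alpha$. There are positive constants $q_*,\gamma_0,c,C$, depending only on $\alpha$, $F$, and $q$, with the following property. Let $\varepsilon_*n$ be the number of outliers and deleted observations with $|x^\top\beta_0|\le q_*$. If $\sqrt\varepsilon+\rho+\tau\le c$ and $0<\gamma\le\gamma_0$, then with probability at least $1-\delta$,*
$$\|\beta^{(j)}-\beta_0\|\le C(\sqrt{\varepsilon_*}+\rho)+(1-c\gamma)^j$$
*for all $j$, all allowed contaminations, and all $\tau$-stable starting points.*

If $\varepsilon_*=0$, the clean-data rate is reached after $O(\ln n)$ steps, although $\varepsilon$ does not tend to zero. The outliers may still be placed on the *fitted* decision boundary. This case includes arbitrary misclassification in the tails of the index, provided that the affected fraction is small.

Outliers near the true boundary cause an unavoidable bias. If the distribution $G$ of the regressors is known, the criterion can be modified to give this bias its optimal order. Let
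$$Q^G(\beta,V)=Q(\beta,V)+\frac{P_n[h(V^\top x)]-E_G\,h(V^\top x)}{\varepsilon+\rho},$$
where $\varepsilon$ is now a known upper bound on the fraction of outliers.

**Theorem 4** *Let $F$ be logistic and let Assumption 2 hold with no deletions. Let the clean regressors be i.i.d. from $G$, with $E_G|x^\top u|^5\le M$ for all $u$. There are $c,C>0$, depending only on $\alpha$ and $M$, such that the following holds if $\varepsilon+\rho\le c$. Outside an event of probability $\delta$, whenever the clean regressors satisfy Assumption 3, every local minimum of $Q^G$ satisfies*
$$\|\beta-\beta_0\|\le C(\varepsilon+\rho).$$

The order $\varepsilon+\sqrt{p/n}$ cannot be improved even for Gaussian regressors and $\|\beta_0\|\le1$. This follows from the parametric lower bound and the standard contamination argument (Chen et al. 2018, Theorem 5.1). Compared with Awasthi et al. (2022), Theorem 4 removes the logarithm and allows heavy tails, but it uses all of $G$ and does not allow deletions.

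## 4. THE NUMBER OF PROJECTIONS

Identity (3) suggests that the dimension $k$ matters, but another weight function might do with fewer projections. To settle this, consider the population criterion
$$Q_P(\beta,V)=E_P\big[\varphi(\|V^\top x\|^2)\,\ell(y,x^\top\beta)\big]+\lambda\|V\|^2,\qquad V\in\mathbb R^{p\times k}.$$
Let $P_0$ be model (1) with $x\sim N(0,I_p)$, $p>k$, and $\beta_0\ne0$. Call $(\varphi,\lambda)$ *admissible* if

- $\varphi:[0,\infty)\to[0,1]$ is nonincreasing and nonconstant, with $\varphi(0)=1$ and two bounded continuous derivatives;
- $\lambda>L|\varphi'(0)|$.

Apart from the case of equality, the second condition is necessary for $V=0$ to be locally optimal on clean data at every parameter value.

The *maximum bias* $B(\varepsilon)$ is the supremum of $\|\beta-\beta_0\|$ over all local minima of $Q_P$ and all $P=(1-m)P_0+mH$, where $m\le\varepsilon$ and $H$ has compact support.

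**Theorem 5** *Let Assumption 1 hold.*

*(a) If $k\le3$, then for every admissible pair and every $\varepsilon>0$, some such $P$ gives a local minimum with $\beta=0$. Thus $B(\varepsilon)\ge\|\beta_0\|$.*

*(b) If $k=4$ and the model is probit, then $\inf_{\varepsilon>0}B(\varepsilon)>0$ for every admissible pair.*

*(c) If $k=4$, the model is logit, $\varphi(r)=1/(1+r)$, and $\lambda$ exceeds a constant depending only on $\|\beta_0\|$, then $B(\varepsilon)=O(\varepsilon^{1/3})$ as $\varepsilon\to0$, uniformly in $p$.*

*(d) If $k=5$, $\varphi(r)=1/(1+r)$, and $\lambda=2$, then $B(\varepsilon)=O(\varepsilon^{1/2})$ as $\varepsilon\to0$, uniformly in $p$.*

The two links differ because the logit loss grows linearly and the probit loss quadratically. With four projections, a vanishing mass of probit outliers can keep a non-vanishing weighted loss.

## 5. CONCLUSION

Under the stated design conditions, a single smooth likelihood criterion reduces to the MLE on clean data and is robust at all of its local optima. The number of projections needed does not grow with the number of regressors. For admissible radial trimming and Gaussian regressors, it is four for logit and five for probit.

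Several limitations remain. The tolerated fraction of outliers is independent of $p$, but it is small and has not been optimized. The estimator is equivariant under rotations of the regressors, but not under general linear maps. Theorem 5 does not cover non-radial weights or other penalties. Finally, we have not studied the numerical performance of the method.

## A. Auxiliary results

Constants $c,C$ may change from line to line. Since $\ell\ge1$ and $\ell''\le1$, evaluating $\ell$ at $t-\ell'(y,t)$ gives
$$\ell'^2\le2(\ell-1).\tag{5}$$
We write $P_I$ and $P_O$ for the sums over the retained clean observations and over the outliers, each divided by $n$. Also let $\xi=\ell'(y,x^\top\beta_0)$. We use three known facts.

**(F1)** Sets defined by a bounded number of inequalities, each polynomial of bounded degree in $O(p)$ parameters, have VC dimension $O(p)$ (Goldberg and Jerrum 1995). A class of $[0,1]$-valued functions with such subgraphs has covering numbers at most $(C/r)^{Cp}$ at radius $r<1$, in $L_2$ of any probability measure (van der Vaart and Wellner 1996, Theorem 2.6.7).

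**(F2)** Let a centered process have sub-Gaussian increments in a metric with covering numbers $N(r)$ and diameter $d$. With probability at least $1-2e^{-t}$, its oscillation is at most $C\{\int_0^d\sqrt{\ln N(r)}\,dr+d\sqrt t\}$ (Vershynin 2018, Theorem 8.1.6).

**(F3)** Take a function class as in (F1) and $a,\nu\in(0,1/2]$. Let $G_N$ be the empirical distribution of $N\ge C\{p\ln(1/\nu)+\ln(1/\delta)\}/(a^2\nu)$ independent draws from $G$. With probability at least $1-\delta$, all $f$ in the class satisfy $|G_Nf-Gf|\le a(\nu+G_Nf+Gf)$ (Li et al. 2001).

Let $\mathcal W$ be the class of weights
$$w(x)=h(V^\top x)^j\,I(|x^\top\bar\beta|\le q),\qquad j\in\{1,2\},\ V\in\mathbb R^{p\times5},\ \bar\beta\in\mathbb R^p,\ q\ge0.$$

**Lemma 2** *Under Assumptions 1–3, with probability at least $1-\delta$, every $w\in\mathcal W$ and every set $J$ of clean indices satisfy*
$$\Big\|\frac1n\sum_{i\le n_0,\ i\notin J}w(x_i^\circ)\,\xi_i\,x_i^\circ\Big\|\le C\big(\rho+\sqrt{|J|/n}\big).$$

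*Proof.* The $\xi_i$ are independent and centered. By (5),
$$Ee^{\xi_i^2/4}\le Ee^{(\ell-1)/2}=\sqrt F+\sqrt{1-F}\le\sqrt2,$$
so they are uniformly sub-Gaussian. Fix $u$ and put $a_i=u^\top x_i^\circ$, so that $\sum a_i^2\le2n$.

Apply (F1) to the probability measure with masses proportional to $a_i^2$, and then apply (F2), adjoining the zero function to $\mathcal W$. With probability at least $1-2e^{-t}$,
$$\sup_w\Big|\sum_iw(x_i^\circ)\xi_ia_i\Big|\le C\sqrt{n(p+t)}.$$
A union bound over a $1/2$-net of the sphere with at most $5^p$ points proves the claim for $J=\emptyset$.

For $|J|=d\ge1$ and $T=\sqrt{n/d}$,
$$\sum_{i\in J}|\xi_ia_i|\le dT+\sum_i(|\xi_ia_i|-T)_+.$$
The last sum does not depend on $J$, and its mean is at most $\sum_iE\xi_i^2a_i^2/T\le C\sqrt{nd}$. Its terms are independent with sub-Gaussian norms at most $C|a_i|$. It therefore exceeds its mean by more than $C\sqrt{nt}$ with probability at most $e^{-t}$. Take $t=Cp+d+\ln(1/\delta)$ and a union bound over $d$ and the net. The map $u\mapsto\max_{|J|=d}\sum_{i\in J}|\xi_iu^\top x_i^\circ|$ is a seminorm, so its supremum on the sphere is at most twice its maximum on the net. As $0\le w\le1$, the claim follows. $\square$

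**Lemma 3** *Let Assumptions 1–3 hold with $\varepsilon\le\alpha/4$. Let $w\in\mathcal W$ have $\|V\|\le K$. Suppose that either $\bar\beta=0$, or $\|\bar\beta-\beta_0\|\le1$ and $q\ge4/\alpha$. There is $\kappa\in(0,1]$, depending only on $\alpha,F,K$, such that for $\beta=\beta_0+du$ with $d\ge0$,*
$$P_I\big[w\,\{\ell'(y,x^\top\beta)-\xi\}\,x^\top u\big]\ge\kappa\min(d,1).$$

*Proof.* All terms are nonnegative by convexity. From the $\alpha n$ observations in Assumption 3, discard the deleted ones and those with $\|V^\top x\|^2>8K^2/\alpha$. In the second case, also discard those with $|x^\top(\bar\beta-\beta_0)|^2>8/\alpha$. Each group has at most $\alpha n/4$ members, the last two by Markov's inequality.

At least $\alpha n/4$ observations remain. They satisfy $|x^\top\bar\beta|\le q$, and each contributes to the sum at least
$$(1+8K^2/\alpha)^{-2}\,\alpha^2\min(d,1)\min_{y,\,|t|\le2/\alpha}\ell''(y,t).\qquad\square$$

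## B. Proofs

**Proof of Lemma 1.** At a stationary point, $\beta$ minimizes the convex function $Q(\cdot,V)$. Comparison with $\beta=0$ gives $P_n[h\ell]\le L$. Since $z^\top\nabla h(z)=-2h(1-h)$, differentiating $Q(\beta,sV)$ at $s=1$ gives the equality in (a).

For (b), let $e_1,\dots,e_5$ be the standard basis of $\mathbb R^5$. Summing the second derivatives of $Q$ in the five directions $ue_j^\top$ gives
$$P_n[\Delta h\,\ell\,(x^\top u)^2]+20\ge-5.$$
Now use $-\Delta h\ge2h^2$. $\square$

**Proof of Theorem 1.** Work on the event of Lemma 2. Let $(\beta,V)$ be $\tau$-stable and write $\beta=\beta_0+du$. By the Cauchy–Schwarz inequality, (5), and Lemma 1(b),
$$|P_O[h\ell'x^\top u]|\le\sqrt\varepsilon\,\big\{2P_n[h^2\ell(x^\top u)^2]\big\}^{1/2}\le\sqrt{26\varepsilon}.$$
Lemma 3 with $w=h$ gives
$$\kappa\min(d,1)\le u^\top\nabla_\beta Q-P_O[h\ell'x^\top u]-P_I[h\xi x^\top u].\tag{6}$$
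By Lemma 2, the right-hand side is at most $\tau+C(\sqrt\varepsilon+\rho)$. For small $c$ this is below $\kappa$, which proves the bound.

For existence, apply Lemmas 2 and 3 with $w=1$. The convex function $\beta\mapsto P_I[\ell]$ has a uniformly positive outward derivative on the unit sphere around $\beta_0$, so it is coercive. Because $Q\ge\min_ih(V^\top x_i)\,P_I[\ell]+2\|V\|^2$, the sublevel sets of $Q$ are compact. $\square$

**Proof of Proposition 1.** We show that each step decreases $Q$. Then $0\le Q\le Q(0,0)=L$ throughout, which gives $\|V\|\le1$ and $P_n[h\ell]\le2$.

Since $\nabla^2_{\beta\beta}Q\preceq2nI$, a step in $\beta$ gains at least $\tau^2/(4n)$.

For a step in $V$, let $f(s)=Q(\beta,V+sW)$ and $\sigma=1/(20n)$. On a line with unit speed, $h$ has the form $(a^2+t^2)^{-1}=(t+ia)^{-1}(t-ia)^{-1}$. By Leibniz's rule, its fourth derivative is at most $120h^3\le120h$ in absolute value. As $\|\nabla\ln h\|\le1$, each weight changes by a factor of at most two for $|s|\le\sigma$. Hence $|f''''|\le120(2n)^2\cdot4$ there, and
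$$\tfrac12\{f(\sigma)+f(-\sigma)\}\le f(0)-\sigma^2/2+80n^2\sigma^4=f(0)-0.3\sigma^2.$$
The bound on the number of steps follows. $\square$

**Proof of Theorem 2.** The sets
$$\{u:P(|x^\top\beta_0|<1/\alpha,\ |x^\top u|>\alpha)>2\alpha\}$$
are open, increase as $\alpha\downarrow0$, and cover the sphere. By compactness, one of them is the whole sphere. The law of large numbers and its uniform version for VC classes then give Assumption 3 with probability tending to one.

Fix $\delta$ and work on the event of Lemma 2. A stationary point exists by Theorem 1. There are no outliers, so Lemma 1(a) and (6) show that *every* stationary point has $\|\beta-\beta_0\|\le C\rho$. Finite second moments imply $\max_i\|x_i\|=o_P(\sqrt n)$. Thus $\max_i|x_i^\top(\beta-\beta_0)|=o_P(1)$, uniformly over stationary points.

By (5), $\ell(y,t+s)\le(1+|s|)^2\ell(y,t)$. Moreover, $E[\ell(y,x^\top\beta_0)\mid x]\le L$, because binary entropy is at most $\ln2$. Hence $P_n[\ell\,xx^\top]\preceq(L+o_P(1))I$ at all stationary points. Since $1-h=h\|V^\top x\|^2$, Lemma 1(a) gives
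$$2\|V\|^2=P_n[h^2\ell\,\|V^\top x\|^2]\le(L+o_P(1))\|V\|^2.$$
As $L<2$, this forces $V=0$. Then $\beta$ solves the likelihood equations, whose solution is unique by strict convexity. Finally, let $\delta\to0$. $\square$

**Proof of Theorem 3.** Work on the event of Lemma 2. By Theorem 1, $\|\beta^{(0)}-\beta_0\|\le1$. Suppose that $\beta^{(j)}=\beta_0+du$ with $d\le1$, and let $w\in\mathcal W$ be the weight in (4).

Take $q_*>q$. Any point with $w>0$ satisfies either $|x^\top\beta_0|\le q_*$ or $d|x^\top u|\ge q_*-q$. Let $J$ be the set of deleted observations with $w>0$. Assumption 3, Lemma 1(b), and $\ell\ge1$ give
$$\frac{|J|}n\le\varepsilon_*+\frac{2d^2}{(q_*-q)^2},\qquad P_O[w]\le\varepsilon_*+\frac{13d^2}{(q_*-q)^2}.$$
The derivative $\ell'$ is bounded on $[-q,q]$. By the Cauchy–Schwarz inequality and Lemma 1(b), $\|P_O[w\ell'x]\|\le C\sqrt{P_O[w]}$. Together with Lemma 2, this shows that the average in (4) equals $S+R$, where
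$$S=P_I[w(\ell'-\xi)x],\qquad\|R\|\le C_1\Big(\rho+\sqrt{\varepsilon_*}+\frac d{q_*-q}\Big).$$
The constant $C_1$ does not depend on $q_*$. Choose $q_*=q+2C_1/\kappa$ and $\gamma_0=\kappa/8$.

We have $\|S\|\le2d$ because $\ell''\le1$, and $u^\top S\ge\kappa d$ by Lemma 3. Therefore
$$\|du-\gamma S\|\le d\,(1-2\gamma\kappa+4\gamma^2)^{1/2}\le d\,(1-3\gamma\kappa/4),$$
and so
$$\|\beta^{(j+1)}-\beta_0\|\le(1-\gamma\kappa/4)\,d+\gamma C_1(\rho+\sqrt{\varepsilon_*}).$$
Since $\varepsilon_*\le2\varepsilon$, the right-hand side is at most one for small $c$. Iterating proves the theorem. $\square$

**Proof of Theorem 4.** Put $g=-\Delta h$, so that $2h^2\le g\le10$, and let $f=g(V^\top x)(x^\top u)^2$. We first show that, with probability at least $1-2\delta$, for all $V$ and $u$,
$$(P_n-G)[h(1-h)]\le\varepsilon+C\rho,\qquad(G-P_I)[f]\le C(\varepsilon+\rho).\tag{7}$$
The first bound follows from (F3) with $\nu=1/2$.

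For the second, the sets $S=\{f>t\}$ have VC dimension $O(p)$ by (F1). For each $j\ge1$, apply (F3) with $\nu=2^{-j}$, failure probability $2^{-j}\delta$, and $a=C\rho\sqrt{j2^j}$. If $2^{-j}<G(S)\le2^{1-j}$, we obtain
$$G(S)-G_{n_0}(S)\le C\rho\sqrt{j2^{-j}}\le C\rho\,G(S)^{0.45},$$
which is trivially true when $a>1/2$. The moment condition gives $G(f>t)\le\min(1,Ct^{-5/2})$, whose power $0.45$ is integrable in $t$. Hence $(G-G_{n_0})f\le C\rho$. Since $P_I=(n_0/n)G_{n_0}$, $n_0\ge(1-\varepsilon)n$, and $Gf\le C$, this proves (7).

Now take a local minimum of $Q^G$. The argument of Lemma 1(a) gives
$$2\|V\|^2\le L+\frac{(P_n-G)[h(1-h)]}{\varepsilon+\rho}\le C.$$
The argument of Lemma 1(b) gives $(P_n-G)[f]\le20(\varepsilon+\rho)$. Adding the second bound in (7), we find $P_O[f]\le C(\varepsilon+\rho)$. For logit, $|\ell'|\le1$, so
$$|P_O[h\ell'x^\top u]|\le\sqrt{\varepsilon P_O[f]/2}\le C(\varepsilon+\rho).$$
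Insert this in (6), and apply Lemma 2 conditionally on the regressors with $J=\emptyset$. Replacing $\delta$ by $\delta/3$ in these probability bounds changes only constants. $\square$

**Proof of Theorem 5 (c) and (d).** Let $m\le\varepsilon\le1/2$. Lemmas 1 and 3 hold with expectations in place of averages, and $\alpha$ then depends only on $\|\beta_0\|$. Also, $E_{P_0}[w\xi x]=0$ for every weight $w$. The proof of Theorem 1 therefore gives (d).

For (c), let $\lambda\ge2$ and take a local minimum. By Lemma 1(a), $\|V\|\le1$ and $E_P[h\ell]\le L$. As in Lemma 3, there is an event of $P_0$-probability at least $\alpha/4$, determined by $x$, on which $h\ge c$, $|x^\top\beta_0|\le1/\alpha$, and $|x^\top\beta|\ge\alpha\|\beta\|$. On this event, $E[\ell\mid x]\ge F(-1/\alpha)\,\alpha\|\beta\|$. Hence $\|\beta\|\le K$, where $K$ depends only on $\|\beta_0\|$.

For $k=4$, (3) and the argument of Lemma 1(b) give
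$$E_P[h^3\ell\,(x^\top u)^2]\le\lambda.\tag{8}$$
For logit, $\ell\le2+|t|$, so $\ell^3\le8\ell+2\ell t^2$ and $E_P[h^3\ell^3]\le8L+2\lambda K^2$. Hölder's inequality then yields $mE_H[h\ell]\le Cm^{2/3}$. By Lemma 1(a),
$$\lambda\|V\|^2\le E_{P_0}\big[\|V^\top x\|^2(2+|x^\top\beta|)\big]+Cm^{2/3}\le(2+2K)\|V\|^2+Cm^{2/3}.$$
Thus $\|V\|\le Cm^{1/3}$ if $\lambda\ge4+4K$.

Next, sum the second derivatives of $Q_P$ in the four joint directions $(aVe_j,\ ue_j^\top)$. Using $\Delta h\le0$, we obtain for every real $a$
$$a^2E_P[(1-h)\ell'']-4aE_P[h(1-h)\ell'x^\top u]+8\lambda\ge0.$$
Since $E_P[1-h]\le m+\|V\|^2$, the discriminant gives $|E_P[h(1-h)\ell'x^\top u]|\le Cm^{1/3}$. Stationarity gives $E_P[h\ell'x]=0$, so also $|E_P[h^2\ell'x^\top u]|\le Cm^{1/3}$. By (8), the outliers contribute at most $\sqrt{\lambda m}$ to this expectation. Lemma 3 with $w=h^2$ completes the proof of (c). $\square$

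**Proof of Theorem 5 (a) and (b).** Now $h(z)=\varphi(\|z\|^2)$, and $\Delta h=2k\varphi'(r)+4r\varphi''(r)$ at $r=\|z\|^2$. Constants may depend on $\varphi,\lambda,F,\beta_0$, and $\asymp$ means equality up to such constants.

*Step 1: three cases.* Put $\nu(r)=r|\varphi'(r)|/\varphi(r)$. We select values $r>0$ at which
$$\varphi'(r)<0,\qquad r\varphi''(r)\ge|\varphi'(r)|/2.\tag{9}$$

**Case I:** $\Delta h>0$ at some $r$ with $\varphi'(r)<0$. Fix this $r$; it satisfies (9).

Otherwise, consider $\mu(r)=-r^{k/2}\varphi'(r)$, for which $\mu'=-r^{k/2-1}\Delta h/4$. It is positive somewhere and nondecreasing wherever it is positive. So it is positive and nondecreasing for all large $r$, and integrability of $\varphi'$ forces $k\in\{3,4\}$. For large $r$,
$$\varphi(r)\ge\mu(r)\int_r^\infty t^{-k/2}\,dt\ge r|\varphi'(r)|.$$
Thus $\nu\le1$, and $r\varphi$ is nondecreasing. With $\vartheta=r\mu'/\mu=k/2-r\varphi''/|\varphi'|$, we have
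$$|\Delta h|/\varphi^2=4\vartheta\nu/(r\varphi).$$

**Case II:** $r\varphi\to\infty$. This always holds for $k=3$, since then $r\varphi\ge\mu\sqrt r$. There is a sequence $r\to\infty$ with $\vartheta\le(k-1)/2$; otherwise $|\varphi'|\ge cr^{-1/2}$ eventually, which is not integrable. Along this sequence, (9) holds and $|\Delta h|/\varphi^2\le6/(r\varphi)$.

**Case III:** $r\varphi$ is bounded. Then $k=4$, $\mu\le r\varphi$ is bounded, and $\nu=\mu/(r\varphi)\asymp1$. Since $\int^\infty\vartheta\,dr/r<\infty$, there is a sequence $r\to\infty$ with $\vartheta\to0$. Along it, (9) holds and $|\Delta h|/\varphi^2\to0$.

*Step 2: the contamination.* Let $e=\beta_0/\|\beta_0\|$, and let $U\in\mathbb R^{p\times k}$ have orthonormal columns orthogonal to $e$. Write $x=x_0e+Ux_U+x_\perp$. The candidate minimum is $(be,sU)$, with $0\le b<\|\beta_0\|$ and small $s>0$.

Let $m\le1/2$. Under $H$, let
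$$x=R\sigma e+(\sqrt r/s)\,U\omega,$$
where $\sigma$ is a random sign and $\omega$ is uniform on the unit sphere of $\mathbb R^k$. The pair $(\sigma,y)$ is independent of $\omega$. Given $\sigma$, the response equals $(1-\sigma)/2$ with probability $(1+\eta)/2$, where $0<\eta\le1$.

Under both $P_0$ and $H$, the blocks $(x_0,y)$, $x_U$, and $x_\perp$ are independent. Moreover, $x_U$ is spherically symmetric, $x_\perp$ is centered, and $(x_0,y)$ has the same law as $(-x_0,1-y)$.

*Step 3: expansion.* The criterion is unchanged when $V$ is multiplied on the right by an orthogonal matrix. By polar decomposition of $U^\top V$, it suffices to consider nearby points of the form
$$\beta=(b+a)e+Ug+\beta_\perp,\qquad V=sU(I+D)^{1/2}+ev^\top+V_\perp.$$
Here $D$ is symmetric, and $\beta_\perp$ and the columns of $V_\perp$ are orthogonal to $e$ and $U$. The penalty equals $\lambda\{s^2(k+\operatorname{tr}D)+\|v\|^2+\|V_\perp\|^2\}$.

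Put $z=sx_U$, $t=ax_0+g^\top x_U+\beta_\perp^\top x_\perp$, and $\zeta=x_0v+V_\perp^\top x_\perp$. Evaluate $\varphi$ and its derivatives at $\|z\|^2$, and $\ell$ and its derivatives at $(y,bx_0)$. Let $\psi=E[\|z\|^2\varphi']/k$. By the symmetries above, under either $P_0$ or $H$ the linear term of the expected weighted loss is
$$E[\ell]\,\psi\operatorname{tr}D+E[\ell'x_0]\,E[\varphi]\,a,$$
and the quadratic term is
$$\begin{aligned}&\tfrac12E[\ell]\,E[\varphi''(z^\top Dz)^2]+\frac{E[\Delta h]}{2k}E[\ell\|\zeta\|^2]\\&\qquad+E[\ell'x_0]\,\psi\,\Big(a\operatorname{tr}D+\frac{2g^\top v}s\Big)+\tfrac12E[\varphi\ell''t^2].\end{aligned}\tag{10}$$
The last expectation has no cross terms between $a$, $g$, and $\beta_\perp$. Differentiation under the expectation is justified by the bounded derivatives of $\varphi$ and the at most quadratic growth of $\ell$.

Under $P_0$, the conditional expected loss is convex in $b$ and minimal at $\|\beta_0\|$. Hence $E[\ell]\le L$ and $E[\ell x_0^2]\le L$. Also, $\theta_b=-E_{P_0}[\ell'x_0]$ is positive and tends to zero as $b\uparrow\|\beta_0\|$. As $s\to0$, under $P_0$,
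$$E[\varphi]\to1,\qquad\psi_{P_0}=s^2\{\varphi'(0)+o(1)\},\qquad E[\Delta h]/(2k)\to\varphi'(0),$$
and the first term of (10) is $O(s^4)\|D\|^2$.

From now on, $\varphi$, $\nu$, and $\Delta h$ outside an expectation are evaluated at $r$. The candidate is stationary if
$$m\varphi\,E_H[\ell'x_0]=(1-m)\,\theta_b\,E_{P_0}[\varphi],\tag{11}$$
$$m\varphi\nu\,E_H[\ell]=k\{\lambda s^2+(1-m)E_{P_0}[\ell]\,\psi_{P_0}\}.\tag{12}$$
By admissibility, the right-hand side of (12) is $\asymp s^2$ for small $s$.

Write $N^2=a^2+\|g\|^2+\|\beta_\perp\|^2+\|v\|^2+\|V_\perp\|^2$. For small $s$, the clean part and the penalty contribute at least $cN^2-Cs^4\|D\|^2$ to the quadratic term, again by admissibility. We also have $E(\omega^\top D\omega)^2\ge2\|D\|^2/\{k(k+2)\}$. By (9) and (12), the outliers therefore contribute at least $cs^2\|D\|^2$ through the first term of (10).

Consequently, for small $s$ and under (11)–(12), the total quadratic term is at least
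$$\begin{aligned}&c(N^2+s^2\|D\|^2)+\tfrac12m\varphi E_H[\ell'']\Big(R^2a^2+\frac{r\|g\|^2}{ks^2}\Big)\\&\qquad+\frac{mR^2E_H[\ell]\,\Delta h}{2k}\|v\|^2-C\theta_b\nu\Big(|a|\|D\|+\frac{\|g\|\|v\|}s\Big).\end{aligned}\tag{13}$$
It remains to solve (11)–(12) so that (13) is positive definite.

*Step 4: Cases I and II.* Take $b=0$ and $m=\eta\to0$. In Case II, choose $m=\eta=(r\varphi)^{-1/4}$. Here $E_H[\ell]=L$ and $E_H[\ell'x_0]=\eta R\,\ell'(0,0)$. Solve (12) for $s$ by the intermediate value theorem, and then solve (11) for $R$. This gives
$$s^2\asymp m\varphi\nu\to0,\qquad R\asymp1/(m\eta\varphi).$$

In (13), the product of the coefficients of $a^2$ and $\|D\|^2$ is at least $c\nu/\eta^2$, while the squared cross coefficient is $O(\nu^2)$. Since $\nu$ is bounded, this block is eventually positive definite.

The coefficient of $\|g\|^2$ is at least $cr/\nu$. Completing the square in $g$ lowers the coefficient of $\|v\|^2$ by $O(\nu^3/(s^2r))=O(1/(mr\varphi))$. The term containing $\Delta h$ has the sign of $\Delta h$ and size $\asymp|\Delta h|/(m\eta^2\varphi^2)$. In Case I, it is positive and dominates this loss. In Case II, both tend to zero.

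In both cases (13) is eventually positive definite, so there is a local minimum with $\beta=0$ for arbitrarily small $m$. This proves (a), and it proves (b) outside Case III.

*Step 5: Case III for probit.* Take $\eta=1$ and $b\ge\|\beta_0\|/2$, and fix any $m\in(0,1/2]$. As $R\to\infty$, the Gaussian tail expansion gives
$$E_H[\ell]=\ell(0,bR)\sim b^2R^2/2,\qquad E_H[\ell'x_0]=R\,\ell'(0,bR)\sim bR^2.$$
Equation (11) determines $R$ as a continuous function of $s$. Because $\varphi(r)\to0$, we have $R\to\infty$ as $r\to\infty$, uniformly for small $s$. The left-hand side of (12) is then $\asymp\theta_b$. If $\theta_b$ is small enough, (12) therefore has a solution with $s^2\asymp\theta_b$. For all sufficiently large $r$, the constants here do not depend on $m$ or $b$.

The last term of (13) is now $O(s^2|a|\|D\|+s\|g\|\|v\|)$. It is absorbed by the first term once $b$ is close enough to $\|\beta_0\|$, and this choice of $b$ does not depend on $m$. The coefficient containing $\Delta h$ is $O(|\Delta h|/(m\varphi^2))$, which tends to zero along the sequence of Case III. Hence, for one fixed $b<\|\beta_0\|$ and every $m$, there is a local minimum with $\beta=be$. So $B(\varepsilon)\ge\|\beta_0\|-b$ for all $\varepsilon>0$. $\square$
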